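# A METHOD OF CENTRES WITH OPTIMAL LOGARITHMIC EVALUATION COMPLEXITY FOR SEMIALGEBRAIC LIPSCHITZ PROBLEMS OF FIXED DIMENSION AND FORMAT

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Let $f,h:\mathbb R^N\to\mathbb R$ be locally Lipschitz. The problem is to minimize $f$ over $S=\{x:h(x)\le0\}$, starting from a feasible point whose level set in $S$ is bounded. Kiwiel (1981, Theorem 5.1) showed that, for weakly upper semismooth data, a feasible descent method with bounded storage has only $\varepsilon_0$-stationary accumulation points. That theorem gives no rate.

We construct a deterministic method of centres which has the same properties, uses only function values, and also admits $\varepsilon_0=0$. Suppose in addition that $f$ and $h$ are semialgebraic, and that the storage parameter is large enough for their format, that is, for the number and degrees of the polynomials describing them. Then the method reduces a Goldstein-type Fritz John residual to $\varepsilon$ in $O(\log(1/\varepsilon))$ evaluations and $O(\log^2(1/\varepsilon))$ exact arithmetic operations. The polynomials are not known to the method. No convexity, growth condition or constraint qualification is assumed. For fixed dimension and format, the number of evaluations is of optimal order, even among randomized methods that use subgradients.

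Exact stationarity of accumulation points is classical (Kiwiel 1985), so our contribution is the rate. For general Lipschitz functions, randomized methods need about $\varepsilon^{-4}$ evaluations, or about $N\varepsilon^{-3}$ with cutting planes (Zhang et al. 2020; Davis et al. 2022). Grimmer and Jia (2023) extended the first bound to Lipschitz constraints. On such general classes a power of $1/\varepsilon$ is unavoidable even in fixed dimension (Hollender and Zampetakis 2025; Ding and Yuan 2026; Kornowski 2026). For arbitrary semialgebraic Lipschitz functions, Chzhen and Schechtman (2026) obtained polynomial rates for the subgradient method. Polylogarithmic bounds are known locally, without constraints, under quadratic growth and further regularity (Davis and Jiang 2022; Kong and Lewis 2024). We know of no published logarithmic bound for black-box semialgebraic Lipschitz problems without such hypotheses.

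The result concerns the dependence on $\varepsilon$. Its constants grow very quickly with the dimension and the format, and we make no claim of practical efficiency. Unlike Kiwiel (1981), we assume that $f$ is defined outside $S$, since trial points may be infeasible.

Sec. 2 collects the tools. Sec. 3 states the algorithm, and sec. 4 explains it and credits its ingredients. The main theorem is proved in sec. 5 and the lower bound in sec. 6.

## 2. DEFINITIONS AND PRELIMINARY RESULTS

We write $|\cdot|$ for the Euclidean norm and $\operatorname{Nr}W$ for the shortest vector of a compact convex set $W$. The span of the coordinate vectors $e_1,\dots,e_n$ is $E_n$, with $E_0=\{0\}$, and $\pi_n$ is the orthogonal projection onto it.

For a locally Lipschitz $F$, let $\partial F$ be its generalized gradient (Clarke 1983). Following Goldstein (1977), put
$$\partial_\varepsilon F(x)=\operatorname{conv}\bigcup_{|y-x|\le\varepsilon}\partial F(y).$$
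For $x\in S$ and $\varepsilon\ge0$ define
$$M_\varepsilon(x)=\begin{cases}\partial_\varepsilon f(x)&\text{if }h(x)<-\varepsilon,\\ \operatorname{conv}\big(\partial_\varepsilon f(x)\cup\partial_\varepsilon h(x)\big)&\text{if }h(x)\ge-\varepsilon.\end{cases}\tag{2.1}$$
Fix $\varepsilon_0\ge0$. As in (Kiwiel 1981), $x\in S$ is *$\varepsilon_0$-stationary* if $|\operatorname{Nr}M_0(x)|\le\varepsilon_0$. For $\varepsilon_0=0$ this is the Fritz John condition. We measure its violation by the *residual*
$$r(x)=\inf\{\varepsilon>0:|\operatorname{Nr}M_\varepsilon(x)|\le\varepsilon_0+\varepsilon\}.\tag{2.2}$$
If $x^j\to\bar x$ and $r(x^j)\to0$, then $\bar x$ is $\varepsilon_0$-stationary, by upper semicontinuity of $\partial f$ and $\partial h$.

We call $x$ *$(n,\sigma)$-critical* for $F$ if some $p\in\partial_\sigma F(x)$ satisfies $|\pi_np|\le3\sigma$. Such a $p$ is a *witness*. Every point is $(0,\sigma)$-critical.

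The pair $(f,h)$ has *format* $\kappa$ if both graphs are Boolean combinations of sign conditions on at most $\kappa$ polynomials of degree at most $\kappa$. We call a set or map *simple* if it is defined by a first-order formula over the reals whose length and degrees are bounded in terms of $N$ and $\kappa$. The real coefficients in the formula are arbitrary. If $F$ is simple, so is the map $(x,\varepsilon)\mapsto\partial_\varepsilon F(x)$, by Carathéodory's theorem.

The letter $K$ denotes constants depending only on $N$ and $\kappa$. We use four standard facts. The first two follow from quantifier elimination and cell decomposition (Basu, Pollack and Roy 2006; van den Dries 1998).

**(a)** A simple subset of $\mathbb R$ is a union of at most $K$ intervals, possibly degenerate. A simple subset of $\mathbb R^2$ of dimension at most one lies in the zero set of a nonzero polynomial of degree at most $K$.

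**(b)** A simple set-valued map with nonempty values has a simple selection. Its domain splits into at most $K$ cylindrical cells on which the selection is $C^1$ and, in the case of one variable, componentwise monotone. In particular, a simple function $w$ of one variable satisfies $\int|w'|\le K\sup|w|$.

**(c)** Let $F$ be semialgebraic and locally Lipschitz, and let $y$ be a $C^1$ curve. Then for almost every $u$ we have $(F\circ y)'(u)=\langle v,y'(u)\rangle$ for all $v\in\partial F(y(u))$ (Bolte et al. 2007; Davis et al. 2020, Theorem 5.8).

**(d)** Let $q$ be a univariate polynomial of degree at most $D$ whose coefficient vector has norm at least $\nu>0$. By the Remez inequality, the set $\{t:|t|\le\rho,\ |q(t)|\le\mu\}$ has measure at most $c(D,\rho)(\mu/\nu)^{1/D}$.

An *evaluation* returns $f$ and $h$ at one point. Arithmetic is exact, and comparisons and square roots count as single operations.

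## 3. THE ALGORITHM

Choose $x^0\in S$, a tolerance $\varepsilon_0\ge0$ and an integer $D\ge1$, which controls the storage. At stage $k=0,1,\dots$ put $\delta_k=2^{-2^k}$ and
$$\phi_k(x)=\max\big\{\delta_k\big[f(x)-f(x^k)+\varepsilon_0|x-x^k|\big],\ h(x)\big\}.\tag{3.1}$$
Let $y^k$ minimize $\phi_k$ over the points $x^k+j/(k+1)$, where $j\in\mathbb Z^N$ and all $|j_i|\le k+1$. Then set
$$x^{k+1}=\mathrm{Centre}_N(\phi_k,y^k,\delta_k^2).\tag{3.2}$$

The procedure $\mathrm{Centre}_n(F,x,\sigma)$ changes only the first $n$ coordinates of $x$. For $n=0$ it returns $x$. For $n\ge1$ it uses the numbers
$$\eta=\sigma^{2D+1},\qquad\lambda=\eta^{4D},\qquad\sigma'=\lambda^5,\tag{3.3}$$
and the vector of monomials $m(t,\xi)=(t^b\xi^c)_{0\le b,c\le D}$. It also uses the *tilted* functions
$$G_a(z)=F(z)+\sum_{i<n}a_i\psi(z_i),\qquad\psi(\xi)=\frac{\xi}{1+|\xi|},$$
where $a$ ranges over the grid
$$A=\{j\eta/(8ND):j=1,\dots,D\}^{n-1}.$$
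For $n=1$ there is a single, empty, tilt. Note that
$$|G_a-F|\le\eta/8\quad\text{for }a\in A.\tag{3.4}$$
The procedure keeps a matrix $H_{a,i}$ of order $(D+1)^2$ for each $a\in A$ and $i\le n$. On entry all these matrices equal $I$. We write $|m|_H^2=\langle Hm,m\rangle$.

**Step 1 (probing).** Put $P(z)=F(z)+\sigma|z-x|$. For each of the points
$$y=x\pm\sigma^{2j+1}e_n,\qquad j=1,\dots,D,$$
that satisfies $P(y)\le F(x)+\sigma$, compute $\mathrm{Centre}_{n-1}(P,y,\sigma')$. If some result $\hat y$ satisfies $F(\hat y)\le F(x)-\eta$, keep it and continue. Otherwise return $x$.

**Step 2 (correction).** For each $a\in A$ compute
$$z^a=\mathrm{Centre}_{n-1}(G_a,\hat y,\sigma'),\qquad t_a=G_a(z^a).$$

**Step 3 (metric updating).** For each $a\in A$ and $i\le n$, let $H=H_{a,i}$ and $m=m(t_a,z^a_i)$. If $|m|_H>\lambda$, replace $H_{a,i}$ by
$$\big(H^{-1}+\lambda^{-4}mm^T\big)^{-1}.\tag{3.5}$$

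**Step 4 (curve search).** For each $a\in A$ start from $t^-=t_a-1/\sigma$, $t^+=t_a$ and $c^a=z^a$. While $t^+-t^->\eta/8$, do the following.

1. Put $\tau=(t^-+t^+)/2$.
2. For each $i\le n$ list, to within $\eta^2$, the zeros in $[x_i-1/\sigma,\,x_i+1/\sigma]$ of the derivative of the polynomial $\xi\mapsto|m(\tau,\xi)|^2_{H_{a,i}}$. The *candidates* are the points of $x+E_n$ whose $i$-th coordinate comes from the $i$-th list for every $i\le n$.
3. If some candidate $c$ has $G_a(c)\le\tau+\eta/8$, set $t^+=\tau$ and $c^a=c$. Otherwise set $t^-=\tau$.

**Step 5 (serious step).** Replace $x$ by a point $c^a$ with the least value of $F$, and go to Step 1.

## 4. REMARKS ON THE ALGORITHM

Function (3.1) is the distance function of the method of centres (Pironneau and Polak 1972; Kiwiel 1981) with two changes. The weight $\delta_k$ makes a single approximate centre almost stationary for the constrained problem. The norm term, like the one in Step 1, is the perturbation of Ekeland (1974). The grid defining $y^k$ is a safeguard of the kind used in direct search (Audet and Dennis 2006). It yields the qualitative part of the theorem and plays no role in the rate.

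The procedure alternates between descending into a ravine and making a long step along it, an idea of Gelfand and Tsetlin (1961). Here the ravine consists of the points that are critical in the first $n-1$ coordinates. Generic tilts are known to remove degeneracy from semialgebraic problems (Drusvyatskiy, Ioffe and Lewis 2016). We prove a quantitative statement of this kind: for at least one $a\in A$, the pairs $(t_a,z_i^a)$ lie very near an algebraic curve of bounded degree.

The matrices learn these curves. Update (3.5) is a space dilation in the sense of Shor (1979), performed in the space of monomials rather than in $\mathbb R^N$. The function $|m|_H^2$ is a regularized Christoffel polynomial. Recovering a graph by minimizing such a polynomial in one variable is due to Marx et al. (2021).

The main point of the analysis is that each call makes only a *bounded* number of passes through Steps 1–5. The bisection in Step 4 has logarithmic length, but it makes no recursive calls. Hence the logarithms of the $N$ levels add rather than multiply.

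Since $H_{a,i}$ is positive definite, the polynomial in Step 4 has degree exactly $2D$. Each list therefore has at most $2D-1$ entries. For fixed $D$, Sturm sequences and bisection produce it in $O(\log(1/\sigma))$ operations with bounded storage. The recursion has depth $N$, and the grid for $y^k$ is scanned one point at a time. Thus the number of stored reals is bounded in terms of $N$ and $D$.

## 5. CONVERGENCE

Let $X=\{x\in S:f(x)\le f(x^0)\}$, and let $\Sigma$ be the set of $\varepsilon_0$-stationary points in $X$. When $X$ is bounded, choose $R$ so that the cube $\mathcal C=[-R,R]^N$ contains all points within distance $N$ of $X$. Let $L$ be a Lipschitz constant of $f$ and $h$ on $\mathcal C^+=[-R-1,R+1]^N$. The algorithm uses neither $R$ nor $L$.

**THEOREM 5.1.** *Let $f,h:\mathbb R^N\to\mathbb R$ be locally Lipschitz, let $x^0\in S$, and suppose that $X$ is bounded.*

*(i) For every $D\ge1$ each stage terminates, $x^k\in S$, and $f(x^k)$ is nonincreasing. Every accumulation point of $\{x^k\}$ lies in $\Sigma$, and all accumulation points have the same value of $f$. If $\varepsilon_0>0$, the whole sequence converges.*

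*(ii) There is a number $D_0=D_0(N,\kappa)$ with the following property. If $(f,h)$ is semialgebraic of format $\kappa$ and $D\ge D_0$, then $x^{k+1}$ is obtained after a total of at most $C2^k$ evaluations and $C4^k$ arithmetic operations, and*
$$r(x^{k+1})\le C\,2^{-2^k}.\tag{5.1}$$
*Here $C$ depends only on $N,\kappa,D,\varepsilon_0,R$ and $L$. In particular, a feasible point with $r\le\varepsilon$ is found in $O(\log(1/\varepsilon))$ evaluations and $O(\log^2(1/\varepsilon))$ operations.*

*(iii) Under the assumptions of (ii), there are $C',c>0$, depending on the problem and on $D$, such that the latest iterate available after $\nu$ evaluations lies within $C'e^{-c\nu}$ of $\Sigma$.*

*Proof.* Parts (A) and (B) prove (i). The remaining parts treat semialgebraic data.

**(A)** We first show that every call terminates. Say that a call $\mathrm{Centre}_n(F,x,\sigma)$ is *admissible* if the set
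$$\{z\in x+E_n:F(z)\le F(x)\}$$
lies within distance $N-n$ of $X$. We claim that an admissible call makes only admissible calls and returns a point of this set. This is clear for $n=0$, and we proceed by induction.

In Step 1, the inequality $P(z)\le P(y)\le F(x)+\sigma$ implies that $F(z)\le F(x)$ or $|z-x|\le1$. In Step 2, by (3.4), the inequality $G_a(z)\le G_a(\hat y)$ implies $F(z)\le F(\hat y)+\eta/4<F(x)$. So all these calls are admissible, and
$$t_a\le G_a(\hat y)\le F(x)-7\eta/8.\tag{5.2}$$
Step 4 maintains $G_a(c^a)\le t^++\eta/8$ and $t^+\le t_a$. Hence, for every $a$, the point $x_{\rm new}$ chosen in Step 5 satisfies
$$F(x_{\rm new})\le t^++\eta/4\le F(x)-5\eta/8.\tag{5.3}$$
Thus the sublevel set only shrinks from pass to pass. Since $F$ is bounded below on it, the call terminates. This proves the claim.

For later use, let $t^-$ be the final lower endpoint in Step 4 for the tilt $a$, so that $t^+\le t^-+\eta/8$. If the next pass reaches Step 2, then (5.3) and (5.2) show that its value of $t_a$ satisfies
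$$t_a^{\rm new}\le t^--\eta/2<t^-<t_a.\tag{5.4}$$

**(B)** Suppose $x^k\in X$. Then $\phi_k(y^k)\le\phi_k(x^k)=0$ and $\{\phi_k\le0\}\subset X$. So the call (3.2) is admissible, $x^{k+1}\in X$, and
$$f(x^{k+1})+\varepsilon_0|x^{k+1}-x^k|\le f(x^k).$$
Since $X$ is compact, $f(x^k)$ converges. If $\varepsilon_0>0$, the step lengths are summable and $\{x^k\}$ converges.

Let $x^k\to\bar x$ along a subsequence, and take any $y$ with $|y-\bar x|<1$ and $h(y)<0$. Along this subsequence there are points $\tilde y^k$ of the stage-$k$ grid with $\tilde y^k\to y$. Since $\delta_k\to0$, the maximum defining $\phi_k(\tilde y^k)$ is eventually attained by its first term. From $\phi_k(x^{k+1})\le\phi_k(\tilde y^k)$ we get
$$f(x^{k+1})-f(x^k)\le f(\tilde y^k)-f(x^k)+\varepsilon_0|\tilde y^k-x^k|.$$
In the limit, $0\le f(y)-f(\bar x)+\varepsilon_0|y-\bar x|$. Therefore $\bar x$ is a local minimizer of
$$\max\{f(\cdot)-f(\bar x)+\varepsilon_0|\cdot-\bar x|,\ h(\cdot)\}.$$
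Clarke's rules for sums and maxima give $|\operatorname{Nr}M_0(\bar x)|\le\varepsilon_0$. This proves (i).

**(C)** From now on $(f,h)$ has format $\kappa$. The letter $C$ denotes constants with the dependence stated in (ii). "Small $\sigma$" means $\sigma\le\sigma_0$, where $\sigma_0>0$ has the same dependence.

Every function passed to the procedure has the form
$$\phi_k(z)+\sum_{i\le N}a_i\psi(z_i)+\sum_{j\le N}b_j|z-w_j|,\qquad a_i\in[0,N],\ b_j\in[0,1],\ w_j\in\mathcal C.$$
The same holds for $G_a$ with any $a\in[0,1]^{n-1}$. These functions are simple. On $\mathcal C^+$ they have a common Lipschitz constant $L_1\le C$ and are bounded in absolute value by a common $C_1\le C$.

The numbers $\sigma,\eta,\lambda,\sigma',R,L_1$ enter the sets defined in (C)–(F) only as real coefficients. Hence *the constants $K$ below do not depend on $D$, $R$ or $L$*. We take $D_0$ larger than $N$ times each of these finitely many constants.

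Fix a call at level $n\ge1$ and put $\mathcal C_n=\mathcal C\cap(x+E_n)$. We need an estimate along paths of critical points. It is a quantitative form of the argument behind the nonsmooth Sard theorem (Bolte et al. 2007).

Let $\alpha:[u_0,u_1]\to[0,1]$ and $z:[u_0,u_1]\to\mathcal C_n$ be simple and continuous. Suppose that the functions $J_u(y)=J(y)+\alpha(u)\psi(y_i)$ have the above form. Suppose also that $z(u)$ is $(n-1,\sigma')$-critical for $J_u$, with a simple witness $p(u)$. We claim that $V(u)=J_u(z(u))$ satisfies
$$\Big|V(u_1)-V(u_0)-\int_{u_0}^{u_1}\big(p_nz_n'+\psi(z_i)\alpha'\big)\,du\Big|\le C\sigma'.\tag{5.5}$$

By Carathéodory's theorem and (b), we can write $p=\sum_{j=0}^N\mu_jv^j$ as a convex combination with $v^j(u)\in\partial J_u(y^j(u))$ and $|y^j-z|\le\sigma'$, all these functions being simple. Put $\Delta_j(u)=J_u(y^j(u))-V(u)$, so that $|\Delta_j|\le L_1\sigma'$. Since $\psi$ is $C^1$, fact (c) gives, almost everywhere,
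$$V'+\Delta_j'=\langle v^j,(y^j)'\rangle+\psi(y^j_i)\alpha'.$$
Average these identities with the weights $\mu_j$. Using $z'\in E_n$, $|\pi_{n-1}p|\le3\sigma'$ and $|\psi'|\le1$, we obtain
$$|V'-p_nz_n'-\psi(z_i)\alpha'|\le3\sigma'|z'|+\sigma'|\alpha'|+\sum_j\big(L_1|(y^j-z)'|+|\Delta_j'|\big).$$
By (b), the integral of the right side is at most $C\sigma'$. The function $V$ is continuous, and it is $C^1$ and monotone between finitely many points. Hence it is the integral of its derivative, and (5.5) follows.

**(D)** We show that, for small $\sigma$, the point $x$ returned by a call is $(n,\sigma)$-critical for $F$. This is trivial for $n=0$. Assume it at level $n-1$, noting that $\sigma'\le\sigma$.

Suppose that $x$ is not $(n,\sigma)$-critical. By separation there is a unit vector $d\in E_n$ with $\langle p,d\rangle\le-3\sigma$ for all $p\in\partial_\sigma F(x)$. Let $\theta=1$ if $d_n\ge0$, and $\theta=-1$ otherwise.

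Let $z$ be $(n-1,\sigma')$-critical for $P$, with witness $p$, and let $|z-x|\le\sigma/2$. Then $p$ is within $\sigma$ of $\partial_\sigma F(x)$. Thus $\langle p,d\rangle\le-2\sigma$, and $p_nd_n\le-2\sigma+3\sigma'\le-\sigma$. Since $|d_n|\le1$,
$$\theta p_n\le-\sigma.\tag{5.6}$$

Let $\Omega$ be the set of $s>0$ for which some such $z$ lies in $x+\theta se_n+E_{n-1}$ and satisfies
$$-\eta\le P(z)-F(x)\le L_1s.$$
By (b), $\Omega$ splits into at most $K$ intervals, each carrying a simple continuous selection of $z$ and its witness. If $s<\tilde s$ lie in one of these intervals, then (5.5), with $\alpha=0$, and (5.6) give
$$\sigma(\tilde s-s)\le\eta+L_1s+C\sigma'.$$
Suppose that both $s$ and $\tilde s$ are among the probing lengths $s_j=\sigma^{2j+1}$. Then $\sigma'\le\eta\le s\le\sigma^2\tilde s$, so $\sigma\tilde s/2\le C\sigma^2\tilde s$. This is false for small $\sigma$. Each interval therefore contains at most one $s_j$. As $D>K$, some $s_j$ lies outside $\Omega$.

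The point $y=x+\theta s_je_n$ satisfies $P(y)\le F(x)+L_1s_j\le F(x)+\sigma$, so Step 1 makes a call from it. The result $z$ is $(n-1,\sigma')$-critical for $P$, and $P(z)\le F(x)+L_1s_j$. Since $x$ was returned, $F(z)>F(x)-\eta$. It follows that $P(z)-F(x)\ge-\eta$ and
$$|z-x|\le(L_1s_j+\eta)/\sigma\le(L_1+1)\sigma^2\le\sigma/2.$$
Thus $s_j\in\Omega$, a contradiction.

**(E)** We next find a tilt for which the critical set is thin. Let $\sigma$ be small and put $\omega=\lambda^2$. For $a\in[0,1]^{n-1}$ and $i<n$ define
$$\begin{aligned}Z(a)&=\{z\in\mathcal C_n:z\text{ is }(n-1,\sigma')\text{-critical for }G_a\},\\ U_i(a,\zeta)&=\{z_i:z\in Z(a),\ z_n=\zeta\},\\ B_i(a)&=\{\zeta:U_i(a,\zeta)\text{ contains an interval of length }\omega\}.\end{aligned}$$
Call $a$ *$i$-bad* if $B_i(a)$ contains an interval of length $\omega$. Call it *good* if it is $i$-bad for no $i<n$. We claim that $A$ contains a good tilt. For $n=1$ there is nothing to prove.

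Fix $i<n$, the components of $a$ other than $a_i$, and $\zeta$. Consider the planar set
$$\Pi=\{(a_i,\psi(z_i)):a_i\in[0,1],\ z\in Z(a),\ z_n=\zeta\}.$$
By (b), it splits into at most $K$ cells, on each of which $z$ and a witness can be selected continuously as simple functions of the point $(\alpha,\xi)\in\Pi$. A two-dimensional cell has the form
$$\{(\alpha,\xi):\alpha\in I,\ l_0(\alpha)<\xi<l_1(\alpha)\}.$$
Over a compact subinterval of $I$, form a closed contour from the graphs of $(2l_0+l_1)/3$ and $(l_0+2l_1)/3$ and two vertical segments. Apply (5.5) to its four sides. The increments of $V$ cancel, and $z_n$ is constant. Hence
$$\tfrac13\int(l_1-l_0)\,d\alpha=\Big|\oint\xi\,d\alpha\Big|\le C\sigma'.$$
Exhausting $I$ and summing over the cells, we see that $\Pi$ has area at most $C\sigma'$.

Now $\psi'\ge(1+R)^{-2}$ on $[-R,R]$. Integration over $\zeta$ therefore shows that the set
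$$\{(a_i,z_n,z_i):a_i\in[0,1],\ z\in Z(a)\}$$
has volume at most $C\sigma'$. Its section at an $i$-bad value of $a_i$ has area at least $\omega^2$. So the $i$-bad values have measure at most $C\sigma'/\omega^2=C\lambda$.

These values form at most $K$ intervals. For small $\sigma$, each interval is shorter than the mesh $\eta/(8ND)$ of $A$. Thus each line of $A$ in direction $i$ has at most $K$ points that are $i$-bad. At most $(n-1)KD^{n-2}<D^{n-1}$ tilts in $A$ fail to be good, which proves the claim.

**(F)** Fix a good $a\in A$. We show that for each $i\le n$ there is a polynomial $Q_i(t,\xi)$ of degree at most $D$, with coefficient vector of norm one, such that
$$|Q_i(G_a(z),z_i)|\le C\omega\quad\text{for all }z\in Z(a).\tag{5.7}$$

The set $B=\bigcup_{j<n}B_j(a)$ has measure at most $C\omega$, by (a). Put
$$T_0=\{G_a(z):z\in Z(a),\ z_n\in B\}.$$
Split $T_0$ into at most $K$ intervals, each carrying a simple continuous selection $z(t)$ of such points, with $G_a(z(t))=t$ and $z_n(t)$ monotone. On each interval, $z_n(t)$ sweeps out an interval contained in $B$. By (5.5), with $\alpha=0$, each interval of $T_0$ has length at most $L_1C\omega+C\sigma'$. Hence $T_0$ has measure at most $C\omega$.

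Next let
$$\Gamma=\{z\in\mathcal C_n:z_j\text{ is a boundary point of }U_j(a,z_n)\text{ for every }j<n\}.$$
This set has finite fibres over $z_n$, so its dimension is at most one. If $z\in Z(a)$ and $z_n\notin B$, the component of $U_j(a,z_n)$ containing $z_j$ has length at most $\omega$ for every $j<n$. Such a $z$ is therefore within $\sqrt N\omega$ of $\Gamma$.

Take the image of $\Gamma$ under $z\mapsto(G_a(z),z_i)$, and add the lines $\{t\}\times\mathbb R$ through the boundary points $t$ of $T_0$. The result is a simple planar set of dimension at most one. It passes within $C\omega$ of $(G_a(z),z_i)$ for every $z\in Z(a)$. By (a), it lies in the zero set of a polynomial $Q_i$ of degree at most $K\le D$, which we normalize. Such a polynomial is $C$-Lipschitz on the bounded region concerned, and (5.7) follows.

**(G)** We now prove that every call makes at most $C$ passes. For $\sigma>\sigma_0$ this follows from (5.3) and the bound $|F|\le C_1$ on $\mathcal C$. So let $\sigma$ be small, and follow the good tilt $a$ through the call. By (A) and (D), all the points $z^a$ belong to $Z(a)$.

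First we count the updates of $H=H_{a,i}$. Put $\ell=(D+1)^2$. Each update multiplies $\det H^{-1}$ by $1+\lambda^{-4}|m|_H^2>\lambda^{-2}$. After $j$ updates the eigenvalues of $H^{-1}$ are at most $1+Cj\lambda^{-4}$. Thus
$$\lambda^{-2j}\le(1+Cj\lambda^{-4})^\ell.$$
For small $\sigma$ this fails at $j=2\ell+1$. Hence at most $2n\ell$ passes change any of $H_{a,1},\dots,H_{a,n}$.

It remains to bound the length of a run of consecutive complete passes in which these matrices do not change. For such a run put
$$W_i=\{(t,\xi):|m(t,\xi)|_{H_{a,i}}\le\lambda\}.$$
Let $q_i$ be the coefficient vector of $Q_i$, so that $Q_i=\langle q_i,m\rangle$. By (3.5) and (5.7),
$$\langle H_{a,i}^{-1}q_i,q_i\rangle\le1+2\ell\lambda^{-4}(C\omega)^2\le C.$$
The Cauchy–Schwarz inequality now gives
$$|Q_i|\le C\lambda\quad\text{on }W_i.\tag{5.8}$$

Regard $Q_i$ as a polynomial in $\xi$. One of its coefficients, a polynomial $\gamma_i(t)$, has coefficient norm at least $(D+1)^{-1/2}$. Let
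$$T=\{t:|t|\le C_1,\ |\gamma_i(t)|\le\lambda^{1/2}\text{ for some }i\le n\}.$$
By (d), $T$ consists of at most $C$ intervals of length at most $C\lambda^{1/(2D)}=C\eta^2$. If $|t|\le C_1$ and $t\notin T$, then each $Q_i(t,\cdot)$ has coefficient norm at least $\lambda^{1/2}$. For such $t$, (5.8) and (d) give
$$\operatorname{meas}\{\xi:|\xi|\le R+1,\ (t,\xi)\in W_i\}\le C\eta^2.\tag{5.9}$$

Define
$$\Theta=\{G_a(z):z\in\mathcal C_n,\ (G_a(z),z_i)\in W_i\text{ for all }i\le n\}\setminus T.$$
The formula defining $\Theta$ has size bounded in terms of $N$, $\kappa$ and $D$. So $\Theta$ has at most $C$ components.

*The test in Step 4 succeeds at every $\tau\in\Theta$.* To see this, take $z$ as in the definition of $\Theta$, with $G_a(z)=\tau$. By (5.9), the component of $\{\xi:(\tau,\xi)\in W_i\}$ containing $z_i$ is a compact interval of length at most $C\eta^2$ inside $[-R-1,R+1]$. It contains a local minimizer of $|m(\tau,\cdot)|^2_{H_{a,i}}$. For small $\sigma$, this minimizer lies in the interval searched in Step 4. Hence some candidate $c$ satisfies $|c-z|\le C\eta^2$, and
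$$G_a(c)\le\tau+C\eta^2\le\tau+\eta/8.$$

For small $\sigma$, the initial endpoint $t_a-1/\sigma$ is below $-C_1$ and so lies outside $\Theta$. Every later value of $t^-$ is a point at which the test failed. Thus $t^-\notin\Theta$ throughout Step 4.

In each pass of the run, Step 3 makes no update for the tilt $a$, so $t_a\in\Theta\cup T$. By (5.4), the values $t_a$ decrease by at least $\eta/2$ per pass. Each interval of $T$ therefore contains at most one of them. Also by (5.4), successive values are separated by a point $t^-\notin\Theta$. So each component of $\Theta$ contains at most one of them. The run has at most $C$ passes, and the same follows for the whole call.

**(H)** Let $\nu_n(\sigma)$ be the largest number of evaluations in a call at level $n$ with tolerance $\sigma$, so that $\nu_0=0$. A pass makes at most $2D+D^{n-1}$ recursive calls. It also makes at most $C\log(1/\sigma)$ bisection steps, each with at most $(2D)^n$ candidates. By (G),
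$$\nu_n(\sigma)\le C\big(\nu_{n-1}(\sigma')+\log(1/\sigma)\big).$$
Since $\sigma'=\sigma^{20D(2D+1)}$, induction gives $\nu_N(\sigma)\le C\log(1/\sigma)$. Each bisection step costs at most $C\log(1/\sigma)$ operations, so the same recursion bounds the number of operations by $C\log^2(1/\sigma)$.

At stage $k$ we have $\log_2(1/\sigma)=2^{k+1}$, and the grid has $(2k+3)^N\le C2^k$ points. Summing over the stages gives the counts in (ii).

To prove (5.1), write $x=x^{k+1}$, $\delta=\delta_k$ and $\sigma=\delta^2$. Since $r\le L$ on $X$, we may assume that $\sigma$ is small. By (D), some $p\in\partial_\sigma\phi_k(x)$ has $|p|\le3\delta^2$. Clarke's rules give
$$p=\mu\delta(g_f+\varepsilon_0b)+(1-\mu)g_h,$$
where $\mu\in[0,1]$, $g_f\in\partial_\sigma f(x)$, $g_h\in\partial_\sigma h(x)$ and $|b|\le1$.

We can take $\mu=1$ unless $h$ attains the maximum in (3.1) at some point within $\sigma$ of $x$. In that case $h(x)\ge-C\delta$. Dividing by $\mu\delta+1-\mu\ge\delta$, we obtain an element of $M_{C\delta}(x)$ of norm at most $\varepsilon_0+3\delta$. This proves (ii).

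Finally, $\Sigma$ is nonempty by (i). The function
$$s\mapsto\sup\{\operatorname{dist}(x,\Sigma):x\in X,\ r(x)\le s\}$$
is bounded and semialgebraic. It tends to zero as $s\downarrow0$, by compactness of $X$ and the observation after (2.2). Hence it is at most a constant times a positive power of $s$. By (ii), the latest iterate after $\nu$ evaluations has residual at most $C2^{-\nu/C}$. This proves (iii). ∎

**Remark 5.2.** For $\varepsilon_0>0$ the set of accumulation points is a single point. Thus, for bounded $X$, part (i) gives the present method every conclusion of Theorem 5.1 in (Kiwiel 1981), without semismoothness. For $\varepsilon_0=0$ we do not claim that this set is connected. Part (iii) concerns the distance to $\Sigma$.

**Remark 5.3.** To use (ii) one needs only an upper bound on the format. If $D$ is chosen too small, the rate is no longer guaranteed, but (i) still holds.

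## 6. A LOWER BOUND

The order $\log(1/\varepsilon)$ in Theorem 5.1(ii) cannot be reduced once the format, $R$ and $L$ are large enough to admit the following piecewise linear problems. Take $\varepsilon_0=0$, $x^0=0$, $h\equiv-1$ and $0<\varepsilon\le1/20$. Let $J=\lfloor1/(10\varepsilon)\rfloor$. For $a\in\{10\varepsilon j:j=1,\dots,J\}$ put
$$f_a(x)=\max\big\{-2\varepsilon x_1,\ \min\{x_1-a-2\varepsilon a,\ 2\varepsilon x_1\}\big\}+\sum_{i\ge2}|x_i|.\tag{6.1}$$
The format of these problems depends only on $N$. They are $\sqrt N$-Lipschitz, and their level sets $X$ lie in $[-2,2]^N$.

**THEOREM 6.1.** *Consider a method, possibly randomized, that makes at most $q$ queries, each returning the value and the whole generalized gradient at one point. Suppose that for every problem (6.1) it outputs a point with $r\le\varepsilon$ with probability at least $1/2$. Then $q\ge\log_3(J/2)$.*

*Proof.* The first term of (6.1) equals $-2\varepsilon x_1$ for $x_1\le a$. It then rises with slope one over a length $4\varepsilon a/(1-2\varepsilon)\le8\varepsilon$, and afterwards equals $2\varepsilon x_1$.

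The first component of every subgradient is therefore $-2\varepsilon$ where $x_1<a$, and at least $2\varepsilon$ where $x_1>a$. Hence $r(x)\le\varepsilon$ forces $|x_1-a|\le\varepsilon$. In particular, an output is correct for at most one $a$.

At a query point $x$, all problems with $a>x_1$ give the same answer. So do all problems with $a+8\varepsilon<x_1$. At most one value of $a$ remains, so there are at most three possible answers.

Once its random choices are fixed, the method thus has at most $3^q$ possible outputs, and it solves at most $3^q$ of the $J$ problems. Averaging over $a$ and over the random choices gives $1/2\le3^q/J$. ∎
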